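# Identification in Free Discontinuity Regression

Claude

*Autonomous unpublished manuscript*

### A Short Proof on an Interval, Counterexamples in Higher Dimensions, and a Corrected Theorem

**Abstract.** Free Discontinuity Regression estimates a regression surface and its jumps through a convex relaxation of the Mumford–Shah functional. The identification theorem of Gunsilius and Van Dijcke asserts that, as the fidelity weight diverges, the gradient of the relaxed solution tends to zero almost everywhere and its jump set converges to the true graph in Hausdorff distance. For one regressor on a bounded interval, we prove this statement in full, with a rate, using one explicit calibration. In every dimension $d\ge2$ we show that it is false under the stated assumptions, so it admits no proof at full strength. We then give a short proof of a weaker theorem in all dimensions, on bounded domains, assuming in addition that the closure of the discontinuity set is Lebesgue null. The gradient vanishes outside a set of small measure. The set where the solution changes value converges in Hausdorff distance after a part with vanishing total variation is removed.

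**Keywords:** bounded variation, calibration, convex relaxation, identification, Mumford–Shah functional.

## 1 Introduction

Eligibility rules, geographic borders and tipping points produce jumps in regression functions, often at unknown places. Gunsilius and Van Dijcke (2025), henceforth GVD, recover such jumps by minimizing the convex lifting (Alberti et al., 2003; Pock et al., 2009) of a weighted Mumford and Shah (1989) functional. Their identification theorem links the minimizer to the true surface as the fidelity weight $\lambda$ grows. Their argument draws on the rectifiability and lower density of jump sets, and we know of no other proof.

This paper studies that theorem by choosing test fields in the dual formulation. On an interval, one field proves the whole statement (Theorem 1). With two or more regressors, both of its conclusions can fail (Proposition 1). The Hausdorff conclusion can fail even when the discontinuity set is a line segment, on a planar domain pinched at one point (Proposition 2).

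Our result in general dimension (Theorem 2) is therefore weaker than the original, and it requires the discontinuity set to have null closure. Its proof consists of two comparisons and uses no density estimates, blow-ups or regularity theory. We do not address the separate $\Gamma$-convergence theorem of GVD.

The closest earlier results concern the non-convex functional. Richardson (1992) proves Hausdorff convergence of the optimal discontinuity sets in the plane. Alberti et al. (2003) and Morini (2002) construct calibrations for large $\lambda$ and regular data, and our calibrations are variants of theirs. The lifting is exact in one dimension (Chambolle, 2001; see also Carioni, 2016). Carioni and Patrini (2026) show that it is not exact for a planar Dirichlet problem, by averaging indicators of subgraphs. Proposition 2 uses such averages too.

Two further ideas are adapted from total variation problems. The first comparison is a substitute for thresholding through the coarea formula (Chan et al., 2006; Pock et al., 2010). The second uses a dual field to bound the variation away from the true edges, as in Burger and Osher (2004) and Chambolle et al. (2017).

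## 2 Free Discontinuity Regression

### 2.1 Regression framework

Let $f(x)=\mathbb E[Y\mid X=x]$, where $X$ has density $w=f_X$ on a bounded open set $\mathcal X\subset\mathbb R^d$. For a special function of bounded variation $u\in SBV$, write $\nabla u$ for the approximate gradient, $S_u$ for the approximate discontinuity set and $J_u$ for the jump set (Ambrosio et al., 2000). For fixed $\nu>0$, the weighted Mumford–Shah functional is

$$F_\lambda(u)=\int_{\mathcal X}\big(|\nabla u|^2+\lambda(u-f)^2\big)w\,dx+\nu\mathcal H^{d-1}(S_u).$$

Let $1_u(x,t)$ be the indicator of $\{t<u(x)\}$. The graph $\Gamma_u$ includes the vertical walls over the jumps. We identify it with its closure in $\mathcal X\times\mathbb R$, which is the support of $D1_u$. This changes no Hausdorff distance.

### 2.2 The convexified problem

Let $C$ be the set of $v\in SBV_{\rm loc}(\mathcal X\times\mathbb R;[0,1])$ with finite total variation and with limits $1$ as $t\to-\infty$ and $0$ as $t\to+\infty$. Let $K_\lambda$ be the set of fields $p=(p^x,p^t)\in C_0(\mathcal X\times\mathbb R;\mathbb R^{d+1})$ satisfying

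$$p^t\ge\frac{|p^x|^2}{4w}-\lambda w\,(t-f)^2\quad\text{for a.e. }x\text{ and all }t,\tag{1}$$

$$\Big|\int_{t_1}^{t_2}p^x(x,t)\,dt\Big|\le\nu\quad\text{for all }x,t_1,t_2.\tag{2}$$

Writing $\langle p,Dv\rangle=\int p\cdot dDv$ for the flux, the population problem is

$$\min_{v\in C}E_\lambda(v),\qquad E_\lambda(v)=\sup_{p\in K_\lambda}\langle p,Dv\rangle.\tag{3}$$

A solution $v$ gives the estimate $\hat u(x)=\sup\{t:v(x,t)>1/2\}$.

## 3 Identification

The first two assumptions are those of GVD. Proofs are collected in Appendix B.

**Assumption 1.** There are $b,c>0$ with $c\le w\le1/c$ and $|f|\le b$. Moreover, $f\in SBV(\mathcal X)$ and
$$M:=\int_{\mathcal X}|\nabla f|^2w\,dx+\nu\mathcal H^{d-1}(S_f)<\infty.$$

**Assumption 2.** Every ball centered on $S_f$ meets $S_f$ in positive $\mathcal H^{d-1}$-measure, and $f$ is Lipschitz on every set at positive distance from $S_f$.

Theorem 1 of GVD asserts that, under these assumptions, any solutions $v_n$ of (3) with $\lambda_n\to\infty$ satisfy

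$$\nabla v_n\to0\quad\mathcal L^{d+1}\text{-a.e.},\tag{G}$$

$$d_H(J_{v_n},\Gamma_f)\to0.\tag{H}$$

### 3.1 One regressor

**Theorem 1.** *Let $\mathcal X$ be a bounded interval and let Assumption 1 hold. For all large $\lambda$, problem (3) has exactly one solution $v$. It is the indicator of a subgraph, and $d_H(J_v,\Gamma_f)=o(\lambda^{-1/4})$. In particular, (G) and (H) hold.*

### 3.2 Counterexamples with several regressors

**Proposition 1.** *Let $d\ge2$, $\mathcal X=(0,1)^d$ and $w=1$. There is an $f$ satisfying Assumptions 1 and 2 for which $v(x,t)=\min\{1,(1-t)_+\}$ solves (3) for all $\lambda,\nu>0$. Both (G) and (H) fail.*

In this example $S_f$ is dense. GVD remark that Assumption 2 makes $S_f$ closed in $\mathcal X$ up to an $\mathcal H^{d-1}$-null set, but the example shows that it does not. We add a weak form of that property as a hypothesis.

**Assumption 3.** $\mathcal L^d(\mathcal X\cap\overline{S_f})=0$.

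Even a relatively closed $S_f$ does not restore (H).

**Proposition 2.** *Let $\mathcal X\subset\mathbb R^2$ be the union of the rectangle $Q=(-1,0)\times(-\frac14,\frac14)$ and the sector $W=\{0<r<1,\ |\vartheta|<\frac12\}$, and let $w=\nu=1$. There are an $f$ satisfying Assumptions 1–3 with $S_f=(-1,0)\times\{0\}$, a sequence $\lambda_n\to\infty$, and solutions $v_n$ of (3) with $d_H(J_{v_n},\Gamma_f)\ge1$ for all $n$.*

Here $F_{\lambda_n}$ has a continuum of minimizers, and the average of their subgraph indicators has no jumps over $W$. Both examples persist along subsequences, so faster divergence of $\lambda_n$ does not help.

### 3.3 Identification in any dimension

Proposition 2 shows that a solution may pass from $1$ to $0$ continuously. We therefore consider the *transition set*
$$T_v=J_v\cup\{\nabla v\ne0\}.$$
It carries the measure $Dv$, and it equals $J_v$ when $v$ is an indicator.

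**Theorem 2.** *Let Assumptions 1–3 hold, let $\lambda_n\to\infty$, and let $v_n$ solve (3) for $\lambda=\lambda_n$.*

*(i) There are functions $\delta_n\ge0$ with $\int_{\mathcal X}\delta_n^2\,dx\le2M/(c\lambda_n)$ such that*
$$v_n=1_f\quad\text{a.e. on }\{|t-f(x)|>\delta_n(x)\}.$$
*Hence $|\hat u_n-f|\le\delta_n$ a.e. and $\mathcal L^{d+1}(\{\nabla v_n\ne0\})=O(\lambda_n^{-1/2})$. If $\sum_n1/\lambda_n<\infty$, then (G) holds.*

*(ii) There are Borel sets $N_n$ such that*
$$|Dv_n|(N_n)\to0\qquad\text{and}\qquad d_H(T_{v_n}\setminus N_n,\Gamma_f)\to0.$$

For indicator solutions, part (ii) is (H) after removing a portion of $J_{v_n}$ whose $\mathcal H^d$-measure tends to zero.

## 4 Conclusion

The identification theorem holds as stated on a bounded interval and fails as stated for $d\ge2$. Under Assumption 3, Theorem 2 recovers the graph, including the walls that encode jump locations and sizes. It falls short of the original in three ways: it uses $T_v$ in place of $J_v$, it removes the sets $N_n$, and it obtains (G) only when $\sum_n1/\lambda_n<\infty$. Proposition 2 shows that $J_v$ cannot be kept. We do not know whether the other two restrictions are needed, or whether (H) holds on Lipschitz domains under Assumptions 1–3.

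## Appendix A. Preliminaries

Call a field *admissible* if it is bounded, continuous and satisfies (1) and (2). The formula for $E_\lambda$ makes sense for any function of finite variation. It is positively homogeneous and unaffected by adding constants. We write $\lesssim$ for inequality up to a constant independent of $\lambda$.

**Lemma 1.** *Let Assumption 1 hold.*

*(a) Let $p$ and $q=(0,q^t)$ be admissible. Let $\chi$ be continuous with values in $[0,1]$, and suppose every set $\{t:\chi(x,t)>s\}$ is an interval. Then $\chi p+(1-\chi)q$ is admissible. The supremum in (3) may be taken over all admissible fields, or over the compactly supported ones.*

*(b) $E_\lambda(1_u)\le F_\lambda(u)$ for bounded $u\in SBV(\mathcal X)$. In particular, $E_\lambda(1_f)\le M$.*

*(c) If $v\in C$ has finite energy, then $D_tv\le0$. Replacing $v$ by $1_f$ on $\{|t|>b\}$ either leaves $v$ unchanged or strictly lowers its energy.*

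*Proof.* (a) Condition (1) is convex. Condition (2) follows by writing $\chi=\int_0^1 1_{\{\chi>s\}}\,ds$. For the last claim, take $q=0$ and compactly supported cutoffs $\chi\uparrow1$.

(b) The flux through a graph is (Alberti et al., 2003, Lemma 2.10)

$$\langle p,D1_u\rangle=\int_{\mathcal X}\big(p^x(x,u)\cdot\nabla u-p^t(x,u)\big)dx+\int_{S_u}\Big(\int_{u^-}^{u^+}p^x\,dt\Big)\cdot n_u\,d\mathcal H^{d-1},\tag{4}$$

where $u^\pm$ are the traces and the normal $n_u$ points toward $u^+$. Apply (1), (2) and $p^x\cdot\nabla u\le|p^x|^2/(4w)+w|\nabla u|^2$.

(c) The field $(0,g)$ is admissible for every bounded continuous $g\ge0$, which forces $D_tv\le0$. Let $\tilde v\in C$ be the modified function and let $\pi$ project $\mathbb R$ onto $[-b,b]$. Then $D_x\tilde v=1_{\{|t|<b\}}D_xv$, and $D_t\tilde v$ is the image of $D_tv$ under $\pi$.

Put $k(t)=\min\{(t-\pi t)^2,1\}$ and take continuous unimodal $\chi_j\uparrow1_{(-b,b)}$ with $\chi_j\ge0$. Since $(t-f)^2\ge(\pi t-f)^2+k(t)$, the field
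$$\big(\chi_j(t)p^x(x,t),\ p^t(x,\pi t)-c\lambda k(t)\big)$$
is admissible whenever $p$ is. Letting $j\to\infty$ and maximizing over $p$ gives $E_\lambda(\tilde v)+c\lambda\int k\,d|D_tv|\le E_\lambda(v)$. The integral vanishes only if $\tilde v=v$. ∎

By (c), we may restrict (3) to functions that are nonincreasing in $t$ and equal to $1_f$ for $|t|>b$. For these, $-D_tv=dx\otimes\mu_x$ with probability measures $\mu_x$ on $[-b,b]$.

Fix a smooth nondecreasing function $\sigma$ equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Write $\mathcal X=(a_0,a_1)$. The set $S_f=\{x_j\}$ is finite and $f\in H^1(\mathcal X\setminus S_f)$. The fields are continuous, and the right side of (1) decreases in $w$. Replacing $w$ by its essential lower limit therefore leaves $K_\lambda$ unchanged, so we may assume that $w$ is lower semicontinuous.

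**The candidate.** Let $u$ minimize $\int w(u'^2+\lambda(u-f)^2)$ over $H^1(\mathcal X\setminus S_f)$. Put $e=u-f$ and $y=wu'$. Then $y'=\lambda we$, and $y=0$ on $S_f\cup\partial\mathcal X$. Testing with $e$ gives
$$\int we'^2+\lambda\int we^2=-\int wf'e'.$$
Thus $e'$ is bounded in $L^2$ and $e\to0$ in $L^2$ as $\lambda\to\infty$. Hence $e'\rightharpoonup0$, and the right side tends to zero. Set $\ell=\lambda^{-1/4}$. The inequality $\|g\|_\infty^2\lesssim\|g\|_2\|g\|_{H^1}$ on each subinterval yields

$$\|e\|_\infty=o(\ell),\qquad\|y\|_\infty=o(1/\ell).\tag{5}$$

In particular, the jumps $k_j=u(x_j+)-u(x_j-)$ have nonzero limits.

**The calibration.** Put $\tau=t-u(x)$ and define
$$h(\tau)=\ell\sin(\tau/\ell),\qquad\eta_j(x)=\big(1-\sqrt\lambda\,|x-x_j|\big)_+,$$
$$\sigma_j(x,\tau)=\begin{cases}\sigma(\tau/k_j),&x<x_j,\\ \sigma(1+\tau/k_j)-1,&x>x_j.\end{cases}$$
For large $\lambda$, the $\eta_j$ have disjoint supports inside $\mathcal X$. Let $G(x)$ be the energy $F_\lambda$ of $u$ on $(a_0,x)$, jumps included, and set
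$$V(x,t)=G(x)+2y(x)h(\tau)+\nu\sum_j\eta_j(x)\sigma_j(x,\tau).$$
At $x_j$ we have $y=0$, and the jump of $\nu\sigma_j$ cancels that of $G$. So $V$ and $V_t$ are Lipschitz.

By (5) and $y'=\lambda we$, for large $\lambda$,
$$4\ell|y|\le\nu\min\{1,\sqrt\lambda\operatorname{dist}(x,S_f)\}=\nu\Big(1-\sum_j\eta_j\Big).$$
The oscillation of $V(x,\cdot)$ is therefore at most $\nu$. That is, $p^x=V_t$ satisfies (2).

Let $H=V_t^2/(4w)-\lambda w(t-f)^2$. For a.e. $x$, differentiation gives
$$V_x+H=\frac{(V_t/2-y)^2}{w}+2\lambda we\,(h(\tau)-\tau)+\nu\sum_j\eta_j'\sigma_j-\lambda w\tau^2.$$
We have $|h'-1|\le|\tau|/\ell$ and $|h-\tau|\le\tau^2/\ell$. Since $\sigma_j$ vanishes near $\tau=0$, also $|\sigma_j|\lesssim\tau^2$ and $|\partial_\tau\sigma_j|\lesssim|\tau|$. By (5), the first three terms are $o(\lambda)\tau^2$ uniformly. For large $\lambda$, then,

$$V_x+H\le-\tfrac12c\lambda\tau^2.\tag{6}$$

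**The comparison.** Let $v$ be a competitor, restricted as in Appendix A, and put $\mu=-D_tv$. The function $H$ is bounded above and is upper semicontinuous off the $\mu$-null set $S_f\times\mathbb R$. Off that set, it is a decreasing limit of bounded continuous functions $H_k$ on $\mathcal X\times\mathbb R$. Testing with $(V_t,H_k)$ and using (6),
$$E_\lambda(v)\ge\int V_t\,dD_xv+\int V_x\,d\mu+\tfrac12c\lambda\int\tau^2d\mu.$$

Consider
$$\Phi(x)=\int V(x,t)\,d\mu_x(t)=V(x,-b-1)+\int_{-b-1}^{b+1}V_t\,v\,dt.$$
By the product rule, the first two terms in the lower bound sum to $\Phi(a_1-)-\Phi(a_0+)$. This equals $F_\lambda(u)$, because $V=G$ at both endpoints. Thus
$$E_\lambda(v)\ge F_\lambda(u)+\tfrac12c\lambda\int(t-u(x))^2d\mu.$$
By Lemma 1(b), $1_u$ is the unique solution. Its gradient vanishes, its jump set is dense in $\Gamma_u$, and $d_H(\Gamma_u,\Gamma_f)\le\|e\|_\infty=o(\lambda^{-1/4})$. ∎

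### B.2 Proof of Proposition 1

We adapt the standard example of a dense open set with finite perimeter. Enumerate all pairs $(U_k,q_k)$ consisting of a rational ball in $\mathcal X$ and a rational number in $[0,1]$. Choose balls $B_k\subset U_k$ with radii $r_{k+1}\le r_k/4$. Starting from $f_0=0$, let $f_k$ equal $q_k$ on $B_k$ and $f_{k-1}$ elsewhere.

Almost every point lies in finitely many $B_k$, so $f_k$ converges a.e. to some $f$. The $f_k$ are uniformly bounded, have zero approximate gradient, and satisfy $\mathcal H^{d-1}(S_{f_k})\le\sum_j\mathcal H^{d-1}(\partial B_j)<\infty$. A limit of such $SBV$ functions is in $SBV$ and has the same three properties (Ambrosio et al., 2000, Theorems 4.7 and 4.8). So Assumption 1 holds.

We have $f=q_k$ on $B_k\setminus\bigcup_{j>k}B_j$, a set of positive measure. Hence $f$ is nonconstant in every ball. As $\nabla f=0$, every ball in $\mathcal X$ meets $S_f$ in positive $\mathcal H^{d-1}$-measure. Assumption 2 follows, its Lipschitz condition being vacuous.

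Let $p\in K_\lambda$ and let $q\in[0,1]$ be rational. By (1), $p^t(x,q)\ge0$ for a dense set of $x$. By continuity, $p^t\ge0$ on $\mathcal X\times[0,1]$. For the stated $v$,
$$\langle p,Dv\rangle=-\int_{\mathcal X\times(0,1)}p^t\le0.$$
Since $0\in K_\lambda$, all energies are nonnegative, so $v$ is a solution. But $|\nabla v|=1$ on $\mathcal X\times(0,1)$ and $J_v=\emptyset$.

The failure of (H) does not depend on a convention for the empty set. The same argument shows that $1_{\{t<0\}}$ is a solution, and its jump set is at Hausdorff distance $1$ from $\Gamma_f=\mathcal X\times[0,1]$. ∎

### B.3 Proof of Proposition 2

The domain has area one, and problem (3) separates over its two components.

**Step 1: the rectangle.** On $Q$ let $f=1_{\{x_2>0\}}$. Take $\eta\in C_c^\infty((-\frac14,\frac14);[0,1])$ equal to $1$ near $0$, and set
$$p=\big(\eta(x_2)\sigma'(t)e_2,\ -\eta'(x_2)(\sigma(t)-f)\big).$$
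This smooth field satisfies (2) and vanishes where $|t-f|<\frac13$, so it is admissible for large $\lambda$. It is divergence free and tangent to $\partial Q\times\mathbb R$, so its flux is the same for all competitors. By (4), that flux is $1$, which is $F_\lambda(f)$ on $Q$. Thus $1_f$ is optimal over $Q$ for large $\lambda$.

**Step 2: a critical slope on the sector.** Put $\rho=\lambda^{-1/2}$ and $\xi=r/\rho$. In terms of modified Bessel functions, let
$$\varphi=\mathsf I_0(\xi),\qquad\psi=\mathsf K_0(\xi)+\frac{\mathsf K_1(1/\rho)}{\mathsf I_1(1/\rho)}\,\mathsf I_0(\xi),\qquad A=r\varphi',\qquad B=-r\psi'.$$
These functions are positive on $(0,1)$ and satisfy
$$A'=\lambda r\varphi,\qquad B'=-\lambda r\psi,\qquad A(0)=B(1)=0,\qquad A\psi+B\varphi=1.$$

We will take $f(r)=\int_0^rm$ for an integrable $m\ge0$. Define
$$\alpha=\int_0^rAm,\qquad\beta=\int_r^1Bm,\qquad u=f-\alpha\psi+\beta\varphi,\qquad y=\alpha B+\beta A.$$
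Then

$$y=ru',\qquad y'=\lambda r(u-f),\qquad y(0)=y(1)=0.\tag{7}$$

It follows that $Ly=m$, where $Lg=g/r-(g'/r)'/\lambda$.

Let $Y=\sqrt{rAB}$ and $Z=LY$. Our aim is to choose $m$ so that $y\le Y$, with equality on an interval, for infinitely many $\lambda$. With $z_1=A'/A>0$ and $z_2=-B'/B>0$, differentiation gives

$$Z=\frac{Y}{\lambda r}\Big[\frac{z_1^2+z_2^2}{2}+\frac1{r^2}-\frac{(z_1-z_2+1/r)^2}{4}\Big]\ge\frac{Y}{\lambda r}\Big[z_1z_2+\frac1{2r^2}\Big]>0.\tag{8}$$

The functions $\alpha^*=\varphi Y-AY'/(\lambda r)$ and $\beta^*=\psi Y+BY'/(\lambda r)$ have derivatives $AZ$ and $-BZ$. They vanish at $0$ and at $1$, respectively. Therefore
$$\alpha^*=\int_0^rAZ,\qquad\beta^*=\int_r^1BZ,\qquad Y=\alpha^*B+\beta^*A.$$

We use three facts as $\rho\to0$.

1. On $[\rho,4\rho]$, the functions $A$, $B$, $\rho^{-1/2}Y$ and $\rho^{1/2}Z$ are bounded above and away from zero. Indeed, as functions of $\xi\in[1,4]$ they converge uniformly to positive limits.
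2. On $(0,\rho]$ we have $A\gtrsim\xi^2$ and $B\gtrsim1$, so (8) gives $Z\gtrsim\rho r^{-3/2}$.
3. On compact subsets of $(0,1)$, the large-argument Bessel asymptotics give $z_1,z_2\sim1/\rho$ and $AB\sim\xi/2$. By (8), $Z\to\infty$ uniformly there.

By fact 1 and the bounds $\alpha^*\le Y/B$ and $\beta^*\le Y/A$, there is a constant $C_1$ such that, for all small $\rho$,

$$\int_0^\rho AZ\le C_1\int_\rho^{2\rho}AZ,\qquad\int_{4\rho}^1BZ\le C_1\int_{3\rho}^{4\rho}BZ.\tag{9}$$

**Step 3: choice of the regression function.** A subscript $n$ refers to $\lambda_n=\rho_n^{-2}$. Put $R_n=[\rho_n,4\rho_n]$ and $I_n=[2\rho_n,3\rho_n]$. By facts 1–3, we can choose small $\rho_n$ inductively so that $\rho_{n+1}<\rho_n/8$ and
$$(1+C_1)Z_k\le Z_n\quad\text{on }R_k\text{ whenever }k\ne n.$$

Given numbers $\gamma_n^\pm\in[0,C_1]$, define $m$ on the left, middle and right thirds of $R_n$ as
$$(1+\gamma_n^-)Z_n,\qquad Z_n,\qquad(1+\gamma_n^+)Z_n,$$
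and as zero outside $\bigcup_nR_n$. Then $0\le m\le Z_n$ off $R_n$. By (9), the formulas
$$\tilde\gamma_n^-=\frac{\int_0^{\rho_n}A_n(Z_n-m)}{\int_{\rho_n}^{2\rho_n}A_nZ_n},\qquad\tilde\gamma_n^+=\frac{\int_{4\rho_n}^1B_n(Z_n-m)}{\int_{3\rho_n}^{4\rho_n}B_nZ_n}$$
map the compact convex product of the intervals $[0,C_1]$ into itself. The map is continuous by dominated convergence. We take a fixed point, which exists by the Schauder–Tychonoff theorem.

Since $m\lesssim\rho_n^{-1/2}$ on $R_n$, both $\int m\,dr$ and $\int m^2r\,dr$ are finite. On $W$, the function $f$ is continuous, and it is Lipschitz away from the origin. The origin lies in the closure of $S_f=(-1,0)\times\{0\}$, and away from it $Q$ and $W$ are a positive distance apart. Assumptions 1–3 therefore hold.

Fix $n$ and drop the subscript. The fixed point equations say that $\alpha=\alpha^*$ and $\beta=\beta^*$ on $I$. For $r\in R\setminus I$, let $r_0$ be the nearest endpoint of $I$. Then
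$$(Y-y)(r)=\int_r^{r_0}\big(B(r)A(s)-A(r)B(s)\big)(m-Z)(s)\,ds\ge0,$$
because $A/B$ increases and $m\ge Z$ on $R$. Off $R$ we have $L(Y-y)\ge0$, and $Y-y$ vanishes at $0$ and $1$. The maximum principle now gives

$$0\le y\le Y\ \text{ on }(0,1),\qquad y=Y\ \text{ on }I.\tag{10}$$

**Step 4: optimality of $1_u$ over the sector.** Set
$$t^-=u-\frac{y\varphi}{A}=f-\frac\alpha A,\qquad t^+=u+\frac{y\psi}{B}=f+\frac\beta B.$$
These functions are bounded, and $[t^-,t^+]$ contains both $u$ and $f$. Let $\tau=t-u(r)$ and $G(r)=\int_0^r(u'^2+\lambda(u-f)^2)\,s\,ds$. Define the $C^1$ function
$$U(r,t)=G+2y\tau+k\tau^2,\qquad k=\begin{cases}A/\varphi,&\tau\le0,\\-B/\psi,&\tau>0.\end{cases}$$
Both choices of $k$ satisfy $k'+k^2/r=\lambda r$. Together with (7), this gives $U_r+U_t^2/(4r)=\lambda r(t-f)^2$. Also $0\le U_t\le2y$ on $[t^-,t^+]$, with $U_t=0$ at both ends.

Let $\bar t$ be the projection of $t$ onto $[t^-,t^+]$ and put $V(r,t)=U(r,\bar t)$. Then $V$ is $C^1$ with gradient $(\nabla U)(r,\bar t)$. Using (10),
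$$V_r+\frac{V_t^2}{4r}=\lambda r(\bar t-f)^2\le\lambda r(t-f)^2,\qquad\operatorname{osc}_tV=\frac{y^2}{AB}\le r.$$
Thus $p=(V_te_r,-V_r)/r$ satisfies (1) and (2). It is bounded because $0\le V_t\le2Y$ and $Y/r$ is bounded.

The field $p$ is divergence free and tangent to the straight sides of $W$, and $p^x\to0$ uniformly as $r\to0$ or $r\to1$. Its flux is therefore the same for all competitors. By (4), this flux is $G(1)$, which is $F_\lambda(u)$ on $W$. So this number is the minimum of $E_\lambda$ over $W$.

**Step 5: a solution without jumps.** For $s\in I$, let $c^-(s)=y(s)/A(s)$ and $c^+(s)=y(s)/B(s)$, and define
$$u_s=u-c^-(s)\varphi\quad\text{for }r<s,\qquad u_s=u+c^+(s)\psi\quad\text{for }r>s.$$
This function jumps by $y/(AB)$ across an arc of length $s$. Expanding the energy on $W$ and integrating by parts with (7) gives, with all functions evaluated at $s$,
$$F_\lambda(u_s)-F_\lambda(u)=s+(c^-)^2A\varphi+(c^+)^2B\psi-\frac{2y^2}{AB}=s-\frac{y^2}{AB}=0.$$
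Each $1_{u_s}$ is thus optimal, and by convexity so is $v=|I|^{-1}\int_I1_{u_s}\,ds$, provided it lies in $C$.

The average has finite variation, and
$$|I|\,v(r,t)=\Big|\Big\{s\in I:s>r,\ c^-(s)<\frac{u-t}{\varphi}\Big\}\Big|+\Big|\Big\{s\in I:s<r,\ c^+(s)>\frac{t-u}{\psi}\Big\}\Big|,$$
where $u,\varphi,\psi$ are evaluated at $r$. On $I$, the function $c^-=\sqrt{B/\varphi'}$ has a negative derivative and $c^+=\sqrt{sA/B}$ has a positive one. The two sets are therefore intervals whose lengths are locally Lipschitz in $(r,t)$. So $v$ is locally Lipschitz on $W\times\mathbb R$.

Extend $v$ by $1_f$ over $Q$. The result lies in $C$ and solves (3), and its jump set is contained in $\{x_1<0\}$. Since $\Gamma_f$ contains points with $x_1$ arbitrarily close to $1$, we have $d_H(J_v,\Gamma_f)\ge1$. ∎

### B.4 Proof of Theorem 2

This proof uses only Appendix A and the following lemma. Write $v\vee s=\max\{v,s\}$ and $v\wedge s=\min\{v,s\}$.

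**Lemma 2.** *Let $v\in C$ be nonincreasing in $t$ and let $0<s<1$. If $p$ and $q=(0,q^t)$ are admissible and compactly supported, then*
$$\langle p,D(v\vee s)\rangle+\langle q,D(v\wedge s)\rangle\le E_\lambda(v).$$
*The same holds with $p$ and $q$ exchanged.*

*Proof.* Let $\phi_h$ be a standard even mollifier. Put $v_h=v*\phi_h$ and $\zeta_h=1_{\{v_h>s\}}$. As $h\to0$, the functions $v_h\vee s$ and $v_h\wedge s$ converge locally in $L^1$ with bounded variation. The left side is therefore the limit of
$$\int\big(\zeta_hp+(1-\zeta_h)q\big)\cdot\nabla v_h=\big\langle(\zeta_hp+(1-\zeta_h)q)*\phi_h,\ Dv\big\rangle.$$
By uniform continuity of $p$ and $q$, the last field differs uniformly by $o(1)$ from $\chi_hp+(1-\chi_h)q$, where $\chi_h=\zeta_h*\phi_h$. Since $\chi_h$ is monotone in $t$, that field is admissible by Lemma 1(a). For the exchanged inequality, use $1-\chi_h$. ∎

**Proof of (i).** Let $v$ solve (3), and put $u_a(x)=\sup\{t:v(x,t)>a\}$. Then $v=\int_0^11_{u_a}\,da$, and $u_a\in[-b,b]$ is nonincreasing in $a$.

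Apply Lemma 2 with $q=(0,-\lambda g)$, where $g\in C_c$ and $0\le g\le c(t-f)^2$. Maximizing over $p$ gives
$$E_\lambda(v\vee s)+\lambda\int_0^s\!\int_{\mathcal X}g(x,u_a(x))\,dx\,da\le E_\lambda(v).$$
The function $(v\vee s-s)/(1-s)$ belongs to $C$, so minimality gives $E_\lambda(v\vee s)\ge(1-s)E_\lambda(v)$.

By Assumptions 2 and 3, $f$ is continuous on an open set of full measure. We may thus let $g$ increase to $c(t-f)^2$ for a.e. $x$ and all $t$. As $E_\lambda(v)\le M$,
$$\frac1s\int_0^s\|u_a-f\|_2^2\,da\le\frac{M}{c\lambda}.$$
Letting $s\downarrow0$ shows that $\overline u=\lim_{a\downarrow0}u_a$ satisfies $\|\overline u-f\|_2^2\le M/(c\lambda)$. The exchanged inequality, with competitor $(v\wedge s)/s$ and $s\uparrow1$, gives the same bound for $\underline u=\lim_{a\uparrow1}u_a$.

Now $v=0$ above $\overline u$ and $v=1$ below $\underline u$. So $\delta=\max\{|\overline u-f|,|\underline u-f|\}$ has the stated properties.

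The approximate gradient vanishes a.e. on $\{v=0\}\cup\{v=1\}$. Hence $\mathcal L^{d+1}(\{\nabla v\ne0\})\le2\|\delta\|_1=O(\lambda^{-1/2})$. If $\sum_n1/\lambda_n<\infty$, then $\sum_n\delta_n^2<\infty$ a.e. At almost every $(x,t)$ we then have $\nabla v_n(x,t)=0$ for all large $n$. ∎

**Proof of (ii).** Put $\kappa=\nu/(8b+8)$. If $q$ is continuous, supported in $\{|t|<b+1\}$ and bounded by $\kappa$, then $(q^x,\kappa^2/(4c))$ is admissible. Since $|D_tv_n|$ has mass $\mathcal L^d(\mathcal X)$ and the energies are at most $M$, the total variations of the $v_n$ are bounded. With (i), this gives

$$Dv_n\overset{*}{\rightharpoonup}D1_f.\tag{11}$$

Fix $\varepsilon>0$ and let $\Omega=\{\operatorname{dist}(\cdot,\Gamma_f)>\varepsilon,\ |t|<b+1\}$. We claim that

$$|Dv_n|(\Omega)\to0.\tag{12}$$

The plan is to modify a field that is nearly optimal for $1_f$ so that any small field supported in $\Omega$ can be added to it.

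Let $M^*=\sup_\lambda E_\lambda(1_f)\le M$ and fix $\eta>0$. Choose a compactly supported $p$ with $\langle p,D1_f\rangle>M^*-\eta$ that is admissible for some $\lambda$, and hence for all larger $\lambda$. Put $P(x,t)=\int_{-\infty}^tp^x(x,s)\,ds$.

*Centering.* Jung's theorem (1901) states that a subset of $\mathbb R^d$ with diameter at most $\nu$ lies in a closed ball of radius $\nu\sqrt{d/(2d+2)}$. This radius is less than $3\nu/4$, and by (2) the theorem applies to each set $P(x,\mathbb R)$. By uniform continuity, a center chosen at $x$ works nearby with radius $3\nu/4$. A partition of unity gives $z\in C_c(\mathcal X;\mathbb R^d)$ with
$$|P(x,t)-z(x)|\le3\nu/4\quad\text{for all }x,t.$$

*Cutting off.* The vertical section of $\Gamma_f$ at $x$ is the interval between the essential lower and upper limits of $f$ at $x$. It contains $f(x)$ for a.e. $x$. Let $I_x$ be its open $\varepsilon/2$-neighborhood. By semicontinuity of these limits, there is a ball $B_x\subset\mathcal X$ around $x$, of radius less than $\varepsilon/2$, over which all sections lie in $I_x$.

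The open set $O=\bigcup_xB_x\times I_x$ contains $\Gamma_f$ and misses $\Omega$. Its vertical sections $O_x$ are intervals, being unions of intervals with a common point. Choose a smooth $\theta:\mathcal X\times\mathbb R\to[0,1]$, supported in $O$ and equal to $1$ on an open set $U\supset\Gamma_f$. Define
$$\tilde p=\big(\partial_t[\theta(P-z)],\ \theta p^t\big).$$
This field is continuous, has compact support, and equals $p$ on $U$.

*Adding a field.* Let $q\in C_c(\Omega;\mathbb R^{d+1})$ with $|q|\le\kappa$. We check that $\tilde p+q$ is admissible for all large $\lambda$, uniformly in $q$.

On $U$, condition (1) holds because $\tilde p+q=p$. Off $U$, the field is uniformly bounded and is supported at a fixed positive distance from $\Gamma_f$. There $|t-f(x)|$ is bounded below for a.e. $x$, so (1) holds for large $\lambda$.

For (2), let $\Psi(x,\cdot)$ be the primitive of $q^x(x,\cdot)$ that vanishes on the interval $O_x$. Then $|\Psi|\le\nu/4$. A primitive of $\tilde p^x+q^x$ equals $\theta(P-z)$ on $O_x$ and $\Psi$ off $O_x$. Its values lie in the convex hull of
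$$\big(P(x,\mathbb R)-z(x)\big)\cup\overline B_{\nu/4}(0).$$
By the choice of $z$, this set has diameter at most $\nu$, and so does its convex hull. This proves (2).

Maximizing over $q$ gives, for large $n$,
$$\langle\tilde p,Dv_n\rangle+\kappa|Dv_n|(\Omega)\le E_{\lambda_n}(v_n)\le M^*.$$
By (11), the first term tends to $\langle\tilde p,D1_f\rangle=\langle p,D1_f\rangle>M^*-\eta$. Thus $\limsup_n|Dv_n|(\Omega)\le\eta/\kappa$. As $\eta$ was arbitrary, (12) follows.

*Hausdorff convergence.* The measures $Dv_n$ are supported in $\{|t|\le b\}$. By (12), we can choose $\varepsilon_n\to0$ so slowly that $N_n=\{\operatorname{dist}(\cdot,\Gamma_f)>\varepsilon_n\}$ satisfies $|Dv_n|(N_n)\to0$. Every point of $T_{v_n}\setminus N_n$ then lies within $\varepsilon_n$ of $\Gamma_f$.

Conversely, cover the bounded set $\Gamma_f$ by finitely many open $\varepsilon$-balls centered on it. For each such ball $B$, (11) gives
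$$\liminf_n|Dv_n|(B\setminus N_n)\ge|D1_f|(B)>0.$$
Since $T_{v_n}$ carries $Dv_n$, each of these balls meets $T_{v_n}\setminus N_n$ for large $n$. Every point of $\Gamma_f$ is then within $2\varepsilon$ of $T_{v_n}\setminus N_n$. ∎
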